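# Networks of Deterministic Timed Finite State Machines: Realizability Checking and Expressive Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed finite state machine (TFSM) has one clock, which is reset at every input. Communicating TFSMs can do more than a single one, and we determine which deterministic timed automata they can implement. We work with complete deterministic machines, instantaneous outputs and strictly increasing timestamps. We prove that it is PSPACE-complete to decide whether a deterministic timed automaton is equivalent to some network of TFSMs with timed guards and timeouts. No bound is placed on the number of components, on their states, or on their constants, which may be real. When a network exists, we construct one with no feedback, no timeouts, integer constants and only two layers of clocks. We also show that the timeouts of a network with integer constants can be removed exactly when it is equivalent to a deterministic timed automaton, and that this is decidable. With integer constants, two layers are sometimes necessary without timeouts, and no fixed number of layers suffices with them.

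## 1 Introduction

Protocols and controllers are commonly designed as collections of communicating finite state machines (FSMs). Without time, communication adds no expressive power, since such a collection is again an FSM. With time, each component brings a clock of its own.

Timed FSMs (TFSMs) add timed guards and timeouts to an FSM by means of a single clock. Bresolin, El-Fakih, Villa and Yevtushenko [4] solved equivalence checking for deterministic TFSMs and showed that guards and timeouts are incomparable. They proposed composition and the comparison with timed automata [1] as next steps, and later proved closure under intersection [5]. Parallel composition has been studied for closely related models, and it can lead outside the class of single machines [11, 14]. Networks of real-time automata, whose clocks are also reset at every action, have recently been used in model learning [6].

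This raises a basic design question: given a timed specification, can it be built from TFSMs at all? The difficulty is that the number of clocks and the constants are unknown. For nondeterministic timed automata, related questions with unbounded resources are undecidable. Examples are determinizability [10, 13], removal of silent transitions [3], and controller synthesis [8, 12]. Synthesis becomes decidable when the number of clocks is fixed and the constants are integers [8].

The closest earlier work is that of Bojańczyk and Stefański [2] on automata whose registers are emptied when used. They prove a Krohn–Rhodes decomposition, with no bound on its depth, for data compared by equality. They also ask whether the existence of a single-use equivalent is decidable in that setting. A TFSM clock is a single-use register, and our Lemma 1 adapts their counting argument. However, timestamps are ordered and are tested against thresholds. Moreover, a TFSM can compare a stored timestamp only with the present.

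In this paper, we characterize the deterministic timed automata that are equivalent to networks of TFSMs by two forbidden patterns in a region automaton. Checking the characterization is PSPACE-complete. Its proof gives a normal form: for these specifications, feedback, timeouts and real constants never help, and two layers of clocks suffice. We then lift the comparison of guards and timeouts to networks. Throughout, machines are complete and deterministic, outputs are instantaneous, and timestamps are strictly increasing. As in [4], a timeout changes the state but sends no message.

## 2 Network Models

A *timed word* over $I$ is a sequence $w=(a_1,t_1)\dots(a_n,t_n)$ with a start time $t_0$, where $t_0<t_1<\dots<t_n$. Its *positions* are $0,\dots,n$, and the interval $[i,j]$ has *duration* $t_j-t_i$. Only differences of timestamps matter. For a real function $\eta$ on positions, $w+\varepsilon\eta$ has timestamps $t_p+\varepsilon\eta(p)$. Here $\varepsilon>0$ is always sufficiently small, and $\eta$ is zero where it is not specified.

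Two timed words with the same letters are *region equivalent* if every difference $t_q-t_p$ compares in the same way with every integer in both. Our machines produce one output per input. They are *equivalent* if their last outputs agree on every timed word.

### 2.1 TFSMs and timed automata

**Definition 1 (TFSM [4]).** A TFSM has finitely many states, an initial state, and transitions $(s,i,g,o,s')$, where $i$ is an input, $o$ is an output and the guard $g$ is an interval. Each state also has a positive, possibly infinite, timeout and a timeout successor. An input triggers the unique transition whose guard contains the clock value. When the clock reaches the timeout, the machine moves to the timeout successor. Both moves reset the clock.

The constants in [4] are integers. We allow real constants unless stated otherwise. An untimed FSM is a TFSM with guards $[0,\infty)$ and no finite timeouts.

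**Definition 2 (Deterministic timed automaton).** A DTA has finitely many locations and clocks. A transition reads an input, tests a Boolean combination of constraints $x\bowtie c$, produces an output and resets some clocks. Here $c$ is an integer and ${\bowtie}\in\{<,=,>\}$. Exactly one transition is enabled for each location, input and valuation. A *modular DTA* may also test $(x\bmod P)\bowtie c$ for positive integers $P$, as in [7].

A modular DTA gives the same outputs on region equivalent words.

### 2.2 Networks of TFSMs

We use parallel composition with a single message in transit [16].

**Definition 3 (Network).** A network consists of finitely many TFSMs with disjoint input alphabets. Every external input is an input of some component. Every output of a component is either an input of some component or an external output. An external input starts an instantaneous exchange of messages, which is required to end with an external output. Components that receive no message keep their clocks running.

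Consider a network with $k$ components. Its *global state* lists the states that the components entered at their last messages. Let $Q$ be the set of global states.

For a delay $d$, let $\gamma(d)$ be the table that gives the output and next state of every component, for every state and input, $d$ time units after its last message. The function $\gamma$ has a finite range $\Gamma$. It is piecewise constant, with finitely many breakpoints in each bounded interval. Without timeouts it is constant above the largest constant of the network.

With integer constants, $\gamma$ has integer breakpoints and is ultimately periodic. Such a network is therefore effectively a modular DTA, and it is a DTA if it has no timeouts.

A *read* is a pair of positions $p<q$ such that some component receives a message at $q$, and $p$ is the last earlier position at which it received one. If there is none, $p=0$. The *answer* to the read is $\gamma(t_q-t_p)$. The letters and the answers determine the run. Hence a change of timestamps that preserves the answers to all reads of a run preserves that run.

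Fix $\kappa>0$ such that $\gamma$ is constant on $(0,\kappa)$. A *burst* is an interval within $[1,n]$ of duration less than $\kappa$.

**Lemma 1.** *Let $u\in I^+$. On bursts labelled $u$, the network has at most $|Q||\Gamma|^k$ different runs. There is a set $X(u)$ of at most $2k|Q||\Gamma|^k$ positions of $u$ such that:*

1. *a read that enters a burst labelled by a prefix of $u$ ends in $X(u)$;*
2. *a read that leaves a burst labelled $u$ starts in $X(u)$.*

*Here a read enters, or leaves, a burst if only its right end, or only its left end, lies in the burst.*

*Proof.* All reads inside a burst have the same answer. So the run on the burst is determined by its letters, the preceding global state, and the answer to the first read of each component. For each choice of these data, simulate the network on $u$ as far as the simulation is defined. Put into $X(u)$ the first and last positions at which each component receives a message. A run on a prefix of $u$ is a prefix of one of these simulations. ∎

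### 2.3 Cascades

**Definition 4 (Cascade).** A *meter* is a one-state TFSM that reports which of its guards holds. A *layer* consists of an untimed FSM and finitely many meters. At each input, the FSM selects some meters, and their names and reports are appended to the letter. A *cascade of depth $d$* is a sequence of $d$ layers followed by an untimed FSM. Each stage reads the annotated word produced by the preceding stage.

A cascade is a network without feedback: the message visits the selected meters in a fixed order and collects their reports. Following the abstraction of [4], a *$D$-meter* has no timeout and has the guards
$$[0,0],\ (0,1),\ [1,1],\ \dots,\ [D,D],\ (D,\infty).$$

Suppose that each word is assigned a family of intervals $[p,q]$ with $p<q$. The family is *regular* if membership of $[p,q]$ is a regular property of the prefix ending at $q$, with position $p$ marked. It has *overlap at most $N$* if no position lies in more than $N$ intervals. We freely use the effective equivalence of regularity and definability in monadic second-order logic.

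**Lemma 2.** *Suppose that a regular family has overlap at most $N$ on every word of some set. For any $D$, one can construct a layer of $D$-meters that, on those words, reads $(p,q)$ for every interval $[p,q]$ of the family.*

*Proof.* Take a deterministic automaton for the family, with $m$ states. At each position $p$, start a copy of it in which $p$ is marked. Assign $N$ free meters to the copy and reset them by selecting them. The meters for $p=0$ are reset initially. Whenever a copy accepts, select one of its unused meters. This happens at most $N$ times, since all these intervals contain $p$.

After processing a position, discard every group of more than $N$ copies that are in the same state. None of them can accept later, since they would all accept at once and violate the overlap bound. Thus at most $mN+1$ copies are alive at any time, and an FSM can manage them. ∎

## 3 Realizability Checking

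Realizability is not visible in the individual clock tests of a specification. Consider inputs $c\,a^m b$ with $m\ge2$. Let $t$ and $t'$ be the times of the last and second-to-last $a$. Compare the following conditions, whose truth value must be output at $b$:
$$t-t_c>5, \qquad\qquad t-t_c>5\ \wedge\ t_b-t<1\ \wedge\ t_b-t'>2 .$$
The first cannot be implemented. Informally, a network can consult $t_c$ only boundedly often, and it does not know which $a$ is the last. The second can be implemented, because it implies $t-t'>1$. It suffices to consult $t_c$ at the first five $a$'s that follow a gap longer than one. The implementation thus measures gaps that the specification never tests.

We first define two obstructions and show that each of them rules out an implementation. We then construct a cascade when neither is present. Fix a modular DTA $A$ with input alphabet $I$, and write $A(w)$ for its last output.

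### 3.1 Splits and obstructions

**Definition 5 (Split).** For a real $\theta$, the *column* of $w$ at $\theta$ is $C=\{p: t_p\in\theta+\mathbb Z\}$. A *split* is a function $s:C\to\{0,1\}$, and $s(p)$ is the *side* of $p$. The split is *critical* if $A(w+\varepsilon s)\ne A(w)$.

To *encode* a critical split, start from the word $\#a_1\dots a_n$, where $\#$ stands for position $0$, and do the following.

- Give each position of $C$ its side as a subscript.
- Insert $\circ$ at each instant of $\theta+\mathbb Z$ in $[t_0,t_n]$ that is not a timestamp.
- Optionally, put one pair of brackets around an interval within $[1,n]$ of duration less than one.

Subscripted letters and occurrences of $\circ$ are called *column symbols*. Consecutive column symbols are exactly one time unit apart.

**Lemma 3.** *The encodings of critical splits form the language of a nondeterministic finite automaton $\mathcal E$. With the constants of $A$ in binary, the states of $\mathcal E$ have descriptions of polynomial size, and its transitions can be checked in polynomial space.*

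*Proof.* A timed automaton can read an encoding together with its timestamps. Brackets are read at the instants of the first and last enclosed letters. Three clocks check the spacing of the column symbols, the duration of the bracket, and strict monotonicity.

The automaton runs two copies of $A$ and accepts if their last outputs differ. The first copy runs on $w$. For each clock $x$, the second copy remembers the value $s(p)$ at the position $p$ of its last reset. At position $q$, it evaluates guards at $x+\varepsilon(s(q)-s(p))$. The result is determined by the region of $x$ and these two bits.

Now apply the region construction [1]. For modular guards, keep the order of the fractional parts of all clocks, however large they are, and their integer parts modulo the product of the moduli. This takes polynomially many bits. ∎

Paths below are in $\mathcal E$ unless stated otherwise. Let $D$ be its number of states.

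**Definition 6 (Storage obstruction).** A storage obstruction consists of a word $u=u_1au_2\in I^+$, with $a\in I$, and an accepting path
$$\cdot\xrightarrow{\lambda}r\xrightarrow{u_1a_\sigma u_2}r'\xrightarrow{\mu}\cdot \qquad\text{such that}\qquad r\xrightarrow{u}r,\quad r'\xrightarrow{u}r'.$$
The opening bracket must occur in $\lambda$ and the closing bracket in $\mu$. No other letter may have the subscript $\sigma$.

Thus the exact time of one event matters, although that event can be surrounded by arbitrarily many repetitions. The three paths on the same word resemble the criterion of Weber and Seidl for unbounded ambiguity [15].

For the second obstruction, extend $\mathcal E$ to a graph $G$. Add a *shielded edge* of side $\sigma$ from $r$ to $r'$ whenever
$$r\xrightarrow{u_1au_2}r\quad\text{and}\quad r\xrightarrow{u_1a_\sigma}r'\qquad\text{for some }u_1,u_2\in I^*,\ a\in I .$$
On a path of $G$, a shielded edge counts as one letter with subscript $\sigma$. Subscripted letters on ordinary transitions are called *exposed*. A *link* is a pair of subscripted letters of opposite sides, the later of which is exposed. Its *length* is their distance in the sequence of column symbols.

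**Definition 7 (Reading obstruction).** A reading obstruction is an accepting path of $G$ with no link of length at most $D$.

**Lemma 4.** *If there is a reading obstruction, then for every $L$ some accepting path of $G$ has no link of length at most $L$.*

*Proof.* If the path has no link, there is nothing to prove. Otherwise take a shortest link, of length $\ell>D$. Every subscripted letter strictly inside it has the side of its right end and is shielded, since otherwise there would be a shorter link.

Consider the states reached after the first $\ell$ column symbols of the link. Two of them coincide. Insert a second copy of the cycle between them, just before the original. No existing link becomes shorter, and the chosen link becomes longer. A new link starts in the inserted copy, so it is longer than the corresponding link from the original cycle. Hence the number of links of length $\ell$ decreases, and no shorter link appears. Repeat. ∎

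### 3.2 Obstructions exclude networks

We need a way to turn intervals of duration less than one into bursts. Fix a half-open interval $U$ of length one. Write each timestamp uniquely as $j+f$, with $j\in\mathbb Z$ and $f\in U$. *Squeezing* by a factor $\rho\in(0,1)$ replaces it by $j+\rho f$.

The comparison of a difference with an integer is decided first by the parts $j$, and then by the order of the parts $f$. So the squeezed word is region equivalent to the original and has the same critical splits. All its differences are within $\rho$ of an integer. Timestamps that lay in one integer translate of $U$ are now less than $\rho$ apart.

**Lemma 5.** *If $A$ has a storage obstruction, then no network is equivalent to $A$.*

*Proof.* Given a network, choose $m>2k|Q||\Gamma|^k$. In one of the $m$ copies of $u$ in $u^m$, the distinguished letter $a$ lies outside $X(u^m)$. Put the subscript there. By the two loops, the resulting word
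$$\lambda\,u^i\,(u_1a_\sigma u_2)\,u^{m-i-1}\mu$$
encodes a critical split of some timed word. Let $p$ be the position of $a_\sigma$.

The factor $u^m$ lies inside the bracket, so squeezing turns it into a burst. Position $p$ is alone on its side. Therefore moving only $t_p$ slightly changes the output of $A$, where the move is forward if $\sigma=1$ and backward if $\sigma=0$.

By Lemma 1, every read involving $p$ lies inside the burst. The move does not affect its answer, so the output of the network is unchanged. ∎

**Lemma 6.** *If $A$ has a reading obstruction, then no network without timeouts is equivalent to $A$. If moreover $A$ has no modular guards, then no network is equivalent to $A$.*

*Proof.* Suppose that a network with $k$ components is equivalent to $A$. By Lemma 4, take an accepting path with no link of length at most $L$, where $L$ is chosen below.

Let $m>2k|Q||\Gamma|^k$. Expand each shielded edge, with loop $u=u_1au_2$, into a path labelled $u^iu_1a_\sigma$. Choose $i<m$ so that the last position is outside $X(u^m)$. We obtain the encoding of a critical split $s$ of a column $C$ in a timed word $w$.

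The factor inserted for a shielded position $q$ lies in the time interval $(t_q-1,t_q]$. Squeeze $w$ using $U=(\theta-1,\theta]$ and a sufficiently small $\rho$. All inserted factors become bursts. In addition, no non-integer difference of timestamps is a breakpoint of $\gamma$, because breakpoints do not accumulate at integers.

Call a read a *column read* if both its ends are in $C$. For every $\eta:C\to\mathbb R$, the run on $w+\varepsilon\eta$ has the following properties.

- **(a)** The answer to any other read is independent of $\eta$. The answer to a column read $(p,q)$ depends on $\eta$ only through the sign of $\eta(q)-\eta(p)$.
- **(b)** Every column read ends at an exposed position. This follows from Lemma 1(1).

*Networks without timeouts.* Choose $L$ above all constants of the network. By (b), a column read either joins positions of the same side or has duration greater than $L$. Its answer is therefore the same in $w$ and in $w+\varepsilon s$. The two runs coincide, which contradicts criticality.

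*Networks with timeouts.* Now $A$ has no modular guards. Let the integer $M\ge1$ bound its constants, and choose $L=(2k+1)M$. We cut the column into pieces that $A$ cannot compare with each other.

Call an exposed position $q$ *remote* if no exposed position has its timestamp in $[t_q-L,t_q)$. By (b), a column read that involves a position in this time interval starts there and ends at $q$ or later. Each run has at most $k$ such reads.

Divide the $L$ column instants of this interval into $2k+1$ groups of $M$ consecutive instants. Some group contains no end of a column read in the runs on $w$ and $w+\varepsilon s$. Choose one such group for each remote position, and call it a *barrier*. The barriers divide the rest of the time line into consecutively numbered *pieces*. Positions of $C$ in different pieces are more than $M$ time units apart, and no exposed position lies in a barrier.

- **(c)** If $p<q$ are positions of $C$ in the same piece and $q$ is exposed, then $s(p)=s(q)$.

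We prove (c) by induction on $q$. If $t_q-t_p\le L$, it holds because there is no link of that length. Otherwise $q$ is not remote, since its barrier would separate it from $p$. So there is an exposed $q'$ with $p<q'<q$ and $t_q-t_{q'}\le L$. Then $s(p)=s(q')=s(q)$.

For $e\in\{0,s\}$, define $e'$ and $e''$ on $C$ as follows. Both equal $-1$ in the barriers. In piece $j\ge0$, put $e'=e$ and $e''=e+2j$. We make three comparisons.

1. The words $w+\varepsilon e$ and $w+\varepsilon e'$ give the same run of the network. This follows from (a) and the choice of the barriers.
2. The words $w+\varepsilon e'$ and $w+\varepsilon e''$ give the same run of $A$. The only comparisons with integers that can change concern positions in different pieces, and these differences exceed $M$.
3. The words $w+\varepsilon 0''$ and $w+\varepsilon s''$ give the same run of the network. Indeed, let $(p,q)$ be a column read, so that $q$ is exposed. If $p$ is in the same piece, the sign in (a) is zero in both words, by (c). Otherwise $p$ is in a barrier or an earlier piece, and the sign is positive in both.

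Since $A$ and the network are equivalent, these steps give $A(w)=A(w+\varepsilon s)$, a contradiction. ∎

### 3.3 Construction of a cascade

The first layer will find the positions whose timestamps need not be stored, and those at which no clock need be read. Only boundedly many other positions occur per time unit. The second layer can then compare all of them that are close in time.

For $x\in I^*$, let $h(x)$ be the relation $\{(r,r'):r\xrightarrow{x}r'\}$. Let $T=h(I^*)$, a finite monoid. We use the standard stability property of finite monoids (see [9]): if $TxyT=TxT$ then $x\in xyT$, and if $TxyT=TyT$ then $y\in Txy$.

Add an auxiliary end position $n+1$. An interval is *proper* if it contains neither $0$ nor $n+1$.

**Lemma 7.** *One can compute a number $N$ and assign to each position $p\in[1,n]$ of each untimed word two intervals $V(p),W(p)$ containing $p$, called its windows, with the following properties.*

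1. *A proper $V(p)$ ends at $p$ and is labelled $\alpha a_p$, where $h(\alpha a_p\delta)=h(\alpha)$ for some $\delta\in I^*$.*
2. *A proper $W(p)$ is labelled $\alpha a_p\beta$, where $h(\alpha a_p\delta)=h(\alpha)$ and $h(\delta a_p\beta)=h(\beta)$ for some $\delta\in I^*$.*
3. *Each position lies in $V(p)$ for at most $N$ values of $p$, and likewise for $W(p)$.*
4. *Whether a proper interval is $V(p)$, or $W(p)$, is a regular property of that factor with $p$ marked.*

*Proof.* Let $V(p)$ be the shortest proper interval $[i,p]$ such that $h(a_i\dots a_{p-1})\in h(a_i\dots a_p)T$. If there is none, let $V(p)=[0,p]$. This gives (1). If $c<p$ lies in $V(p)$, then
$$h(a_{c+1}\dots a_p)T\subsetneq h(a_{c+1}\dots a_{p-1})T .$$
For fixed $c$ this happens fewer than $|T|$ times, which gives (3) for $V$.

To define $W$, let the *height* of a proper interval labelled $x$ be $|T|-|Th(x)T|$. Improper intervals have infinite height, and the empty interval has height zero. Height is monotone under inclusion.

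Let $W_j(p)$ consist of $p$, the shortest interval of height at least $j$ ending at $p-1$, and the shortest such interval starting at $p+1$. These windows grow with $j$, and $W_0(p)=\{p\}$. The *level* of $p$ is the least $j$ for which $W_j(p)$ is improper or has height at most $j$. It is at most $|T|$. Put $W(p)=W_j(p)$ for this $j$. Property (4) follows from the definitions.

For (2), write $x=h(\alpha)$, $y=h(\beta)$, $\pi=h(a_p)$ and $g=x\pi y$. The three factors $\alpha$, $\beta$ and $\alpha a_p\beta$ have the same height, so $x$, $y$ and $g$ generate the same ideal. By stability, $x=gx'$ and $y=y'g$ for some $x',y'\in T$. Then $g'=x'\pi y'$ satisfies $gg'g=g$. Choose $\delta$ with $h(\delta)=yg'x$. We obtain
$$x\pi h(\delta)=gg'gx'=x,\qquad h(\delta)\pi y=y'gg'g=y .$$

For (3), we find a bound $N_j$ on the number of positions $p$ of level at least $j$ for which $W_j(p)$ contains a given position $c$. Take $N_0=1$, and let $j\ge1$.

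An interval $J$ of height less than $j$ contains at most $2N_{j-1}$ positions $p$ of level at least $j$. Indeed, $W_{j-1}(p)$ has height at least $j$. So it is not contained in $J$, and it contains one of the two positions adjacent to $J$.

Now take the largest $p>c$ of level at least $j$ with $c\in W_j(p)$. The interval $[c+1,p-1]$ has height less than $j$. Hence there are at most $2N_{j-1}+1$ such positions to the right of $c$. The left side is symmetric, so we can take $N_j=4N_{j-1}+3$. Summing over the levels proves (3). ∎

**Lemma 8.**

1. *Let $\alpha a$ satisfy the equation in Lemma 7(1). Every path labelled $\alpha a_\sigma$ can be replaced by a path of $G$ with the same ends, consisting of letters from $I$ followed by one shielded edge of side $\sigma$.*
2. *Let $\alpha a\beta$ satisfy the equations in Lemma 7(2). If an encoding has $\alpha a_\sigma\beta$ in brackets and has no other subscript $\sigma$, then $A$ has a storage obstruction.*

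*Proof.* Let $z$ be a positive power of $a\delta$ such that $h(z)$ is idempotent, and write $z=az'$. A path labelled $z$ can be replaced by one labelled by an arbitrarily high power of $z$. By the pigeonhole principle and idempotence, it can therefore be replaced by a path $\cdot\xrightarrow{z}r\xrightarrow{z}\cdot$ with a loop $r\xrightarrow{z}r$.

For (1), use $h(\alpha)=h(\alpha z)$. We get a path $\cdot\xrightarrow{\alpha z}r\xrightarrow{za_\sigma}\cdot$ with a loop $z^2$ at $r$. Its second part gives a shielded edge.

For (2), we also have $h(\beta)=h(z'za\beta)$, since $z'za$ is a power of $\delta a$. So the path inside the brackets can be replaced by
$$\cdot\xrightarrow{\alpha z}r\xrightarrow{z\,a_\sigma z'\,z}r'\xrightarrow{za\beta}\cdot$$
with loops $z$ at both $r$ and $r'$. Take $u=z^3$. ∎

**Lemma 9.** *If $A$ has neither obstruction, one can construct an equivalent cascade of depth two whose meters are all $D$-meters.*

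*Proof.* Call a window *short* if it is proper and has duration less than one. A position $p\ge1$ is *hidden* if $W(p)$ is short. All other positions, including $0$, are *visible*. A position $q\ge1$ is a *checkpoint* if $V(q)$ is not short. By Lemma 7(4), a visible position is also visible in every prefix that contains it.

*Step 1: density.* A time interval of length $D$ contains at most $K=(D+5)N+1$ visible positions. To see this, note that at most $2N$ positions have an improper window. If $W(p)$ is proper and has duration at least one, its time span contains an integer instant within distance one of $t_p$. At most $D+3$ integers can occur in this way. Windows whose spans contain a given instant all contain the last position not after that instant, so there are at most $N$ of them. Adding position $0$ gives the bound. The same bound holds for checkpoints.

*Step 2: the layers.* By Lemmas 2 and 7, a first layer can measure all proper windows with more than one position. Being hidden and being a checkpoint are then regular properties of the annotated word.

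The second layer reads all pairs $p<q$ such that:

- $q$ is a checkpoint, and there are at most $K$ checkpoints in $(p,q]$;
- in the prefix ending at $q$, position $p$ is visible and there are at most $K$ visible positions in $[p,q)$.

This family is regular. Among its intervals that contain a given position, there are at most $K+1$ choices of $q$, and at most $K$ choices of $p$ for each. So Lemma 2 applies. By Step 1, applied to the prefix ending at $q$, we have:

> $(*)$ If $p<q$, $p$ is visible, $q$ is a checkpoint and $t_q-t_p\le D$, then $(p,q)$ is read.

Call two positions *tied* if a meter of either layer reports an exact integer value for their difference.

*Step 3: hidden timestamps do not matter.* Fix $w$. Choose a small open box around its vector of timestamps in which the timestamps remain increasing and all short windows remain short. Let $p$ be hidden in $w$.

At any point of the box, moving $t_p$ slightly in either direction is region equivalent to a split in which $p$ is alone on its side. If that split were critical, we could put brackets around $W(p)$ and obtain a storage obstruction by Lemma 8(2). So the output is locally constant in $t_p$. Within the box it is therefore independent of all hidden timestamps.

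*Step 4: every critical split separates two tied positions.* Let $s$ be a critical split of a column $C$ of $w$. Move the hidden positions of $C$ slightly off the column, staying inside the box. By Step 3, the restriction of $s$ to the remaining column $C'$ is a critical split of the new word.

Take an accepting path for its encoding, without brackets. For each nonzero $q\in C'$ that is not a checkpoint of $w$, the window $V(q)$ is still short. It thus contains no other column symbol, and these windows are pairwise disjoint. Apply Lemma 8(1) to each of them.

The resulting path of $G$ is not a reading obstruction, so it has a link $(p,q)$ of length at most $D$. In $w$, position $p$ is visible, $q$ is a checkpoint, and $t_q-t_p$ is an integer at most $D$. By $(*)$, the two positions are tied, and they have opposite sides.

*Step 5: the annotation determines the output.* Fix an annotated word, and let $Z$ be the set of timed words that produce it. Viewed as a set of timestamp vectors, $Z$ is defined by strict linear inequalities and by one equation for each tied pair. In particular, it is convex.

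Let $w\in Z$, and let $\eta$ take equal values on tied positions. We show that $A(w+\varepsilon\eta)=A(w)$, by downward induction on the number of nonempty columns of $w$.

If $\eta$ is constant on each column, the two words are region equivalent. Otherwise choose a column $C$ on which it is not constant. Let $s$ be the indicator of the positions where $\eta$ attains its maximum on $C$. This split separates no tied pair. So for small $\varepsilon'>0$ the word $w'=w+\varepsilon's$ lies in $Z$, and $A(w')=A(w)$ by Step 4. The word $w'$ has one more column, so $A(w'+\varepsilon\eta)=A(w')$ by induction. Finally, for $\varepsilon$ much smaller than $\varepsilon'$, the words $w'+\varepsilon\eta$ and $w+\varepsilon\eta$ are region equivalent. This completes the induction.

Thus $A$ is locally constant along every segment in $Z$, and hence constant on $Z$.

*Step 6: the final FSM.* For an output $o$, consider the annotations of all timed words $w$ with $A(w)=o$. They form an effectively regular language, by the region construction for the product of $A$ and the two layers. By Step 5, the languages for different outputs are disjoint. An FSM that runs deterministic automata for all of them produces the output of $A$. ∎

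### 3.4 Characterization and complexity

**Theorem 1.** *For a modular DTA $A$, the following are equivalent.*

1. *$A$ is equivalent to a network without timeouts, with real constants allowed.*
2. *$A$ is equivalent to a cascade of depth two with integer constants and no timeouts.*
3. *$A$ has neither a storage obstruction nor a reading obstruction.*

*If $A$ has no modular guards, they are also equivalent to:*

4. *$A$ is equivalent to a network with timed guards and timeouts, with real constants allowed.*

*When these conditions hold, the cascade can be computed from $A$.*

*Proof.* Lemma 9 shows that (3) implies (2). Clearly (2) implies (1) and (4). Lemmas 5 and 6 give the remaining implications. ∎

**Theorem 2.** *It is PSPACE-complete to decide whether a DTA, with constants in binary, is equivalent to some network of TFSMs. The same holds for deciding whether a modular DTA is equivalent to some network without timeouts.*

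*Proof.* A storage obstruction is found by guessing $r$, $r'$ and $\sigma$, and then guessing the required paths letter by letter. The three paths on $u$ are followed simultaneously. A shielded edge is verified in the same way.

To find a reading obstruction, guess an accepting path of $G$. For each side, count the column symbols since the last letter of that side, up to $D+1$. These two counters detect all links of length at most $D$. By Lemma 3, both searches use polynomial space. The upper bound follows from Theorem 1 and Savitch's theorem.

For hardness, we reduce from location reachability, which is PSPACE-complete [1]. Make the given automaton deterministic by giving each transition its own letter, and complete it with a sink. Let it output $0$ until the target location is entered, and reset a clock on entry. From then on, let it output $1$ exactly when this clock exceeds one.

If the target is unreachable, the output is constant. Otherwise, a burst $a^m$ can be placed around the instant at which the clock reaches one so as to give $m-1$ different output words. For large $m$ this contradicts Lemma 1, whatever the network. ∎

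## 4 Comparison of Network Models

In this section all constants are integers. For a single TFSM with timeouts only, the absence of timeout cycles allows timeouts to be replaced by guards [4]. For networks, Theorem 1 gives a necessary and sufficient condition.

**Proposition 1.** *For a network with timed guards and timeouts, the following are equivalent and decidable.*

1. *It is equivalent to a network without timeouts.*
2. *It is equivalent to a DTA.*
3. *It is equivalent to a cascade of depth two without timeouts.*

*Proof.* A network without timeouts is a DTA, so (1) implies (2). Theorem 1, applied to that DTA, shows that (2) implies (3). Clearly (3) implies (1). The given network is effectively a modular DTA, so Theorem 2 decides (1). ∎

In particular, every network of TFSMs with timed guards reduces to two layers, however much feedback it contains. This depth is optimal.

**Proposition 2.** *Some network of two TFSMs without timeouts is not equivalent to any cascade of depth one, even one with timeouts.*

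*Proof.* Use a single input letter. The first machine forwards an input if its delay is at least one, and otherwise outputs $0$. The second outputs $1$ if its own delay is at least two, and otherwise outputs $0$.

On this alphabet, a layer selects each meter at an ultimately periodic set of positions. So there is an $\ell\ge1$ such that all its reads satisfy $q-p\le\ell$. Take $t_0=0$ and $t_{1+j}=1+j\varepsilon$ for $0\le j\le\ell$, and let $t_{\ell+2}=3\pm\varepsilon/2$. The network gives different last outputs on these two words. Only the pairs $(0,\ell+2)$ and $(1,\ell+2)$ compare differently with an integer, and neither is read. ∎

Cycles of timeouts destroy the bound on depth.

**Proposition 3.** *For every $d\ge1$, some cascade of depth $d+1$ with timeouts is not equivalent to any cascade of depth $d$.*

*Proof.* A *filter* has one state and timeout $2$. It forwards an input on the guard $[1,2)$ and outputs $0$ on the guard $[0,1)$. Connect $d+1$ filters in series, over a single input letter, and output $1$ when the last filter forwards. This gives a cascade of depth $d+1$.

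Suppose that a cascade of depth $d$ is equivalent to it. Let $\Lambda$ be an even common multiple of its finite timeouts such that $\Lambda-1$ exceeds all its constants. Consider timestamps $t_p=p\Lambda+\varphi_p$ with distinct $\varphi_p\in[0,1)$. The answer to a read $(p,q)$ depends only on the sign of $\varphi_q-\varphi_p$. A filter forwards exactly when this sign is negative.

We will choose $1=m_0,m_1,\dots,m_d$, each a proper multiple of the preceding one. The *rank* of $p$ is the largest $i\le d$ such that $m_i$ divides $p$. Choose the $\varphi_p$ so that positions of higher rank have smaller values, and values increase with $p$ within each rank. By induction on $i\le d$, the first $i$ filters then forward exactly the positive multiples of $m_i$.

Suppose that $m_1,\dots,m_{i-1}$ have been chosen so that the first $i-1$ layers produce a fixed ultimately periodic annotation, whatever the later choices. Layer $i$ then selects each meter at a fixed ultimately periodic set of positions. Choose $m_i$ greater than $q-p$ for all its reads $(p,q)$. The two ends of such a read cannot both have rank at least $i$. Its answer is therefore determined by $p$ and $q$ modulo $m_i$. So the annotation after layer $i$ is again fixed and ultimately periodic.

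In the end, no read of the cascade joins two multiples of $m_d$. Exchange the values of $\varphi$ at $m_d$ and $2m_d$. The run of the cascade is unchanged, and so are the runs of the first $d$ filters. But the last filter now forwards at position $2m_d$, which it did not do before. ∎

The following table summarizes the comparison.

| Components | DTAs that can be implemented | Depth of equivalent cascades |
|---|---|---|
| Timed guards | Exactly those without obstructions | Two layers suffice and may be needed |
| Timed guards and timeouts | The same DTAs | No fixed depth suffices for all networks |

## 5 Conclusions

We characterized the deterministic timed automata that can be implemented by networks of deterministic TFSMs, and showed that the property is PSPACE-complete with no bound on the resources of the network. Every such automaton has a computable implementation made of untimed FSMs and two layers of one-state TFSMs with the same integer guards. Timeouts add behaviours to networks, but none that a deterministic timed automaton can express.

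We have not tried to minimize the number of components in the construction. We also leave open whether a modular DTA can be tested for equivalence to some network with timeouts; Proposition 3 shows that a normal form of bounded depth cannot settle this. Other natural extensions are partial specifications, simultaneous inputs and output delays.

## References

[1] R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2), 1994.

[2] M. Bojańczyk and R. Stefański. Single-use automata and transducers for infinite alphabets. ICALP 2020. arXiv:1907.10504.

[3] P. Bouyer, S. Haddad and P.-A. Reynier. Undecidability results for timed automata with silent transitions. *Fundamenta Informaticae* 92, 2009.

[4] D. Bresolin, K. El-Fakih, T. Villa and N. Yevtushenko. Deterministic timed finite state machines: equivalence checking and expressive power. GandALF 2014. arXiv:1408.5967.

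[5] D. Bresolin, K. El-Fakih, T. Villa and N. Yevtushenko. Equivalence checking and intersection of deterministic timed finite state machines. *Formal Methods in System Design*, 2022. arXiv:2103.04868.

[6] H. Chen, C. Liu and M. Zhang. Compositional automata learning of timed synchronous systems. arXiv:2610.21237, 2026.

[7] C. Choffrut and M. Goldwurm. Timed automata with periodic clock constraints. *Journal of Automata, Languages and Combinatorics* 5(4), 2000.

[8] L. Clemente, S. Lasota and R. Piórkowski. Timed games and deterministic separability. ICALP 2020. arXiv:2004.12868.

[9] T. Colcombet. Green's relations and their use in automata theory. LATA 2011.

[10] O. Finkel. Undecidable problems about timed automata. FORMATS 2006.

[11] O. Kondratyeva, N. Yevtushenko and A. Cavalli. Parallel composition of nondeterministic finite state machines with timeouts. 2014. HAL hal-01948353.

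[12] S. Lasota, M. Lehaut, J. Parreaux and R. Piórkowski. One-clock synthesis problems. arXiv:2601.04902, 2026.

[13] S. Tripakis. Folk theorems on the determinization and minimization of timed automata. *Information Processing Letters* 99(6), 2006.

[14] A. Tvardovskii and A. Laputenko. On the possibilities of FSM description of parallel composition of timed finite state machines. *Proceedings of ISP RAS* 30(1), 2018.

[15] A. Weber and H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science* 88(2), 1991.

[16] N. Yevtushenko, T. Villa, R. K. Brayton, A. Petrenko and A. L. Sangiovanni-Vincentelli. Solution of parallel language equations for logic synthesis. ICCAD 2001.
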